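# A LOCAL COMPLEXITY BOUND FOR CONVEX OPTIMIZATION FROM A REFERENCE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$G_P:\qquad \min\{c^Tx \mid Ax=b,\ x\in P\},$$

where $P$ is a closed convex set with a $\vartheta_P$-self-concordant barrier and a known interior point, and some feasible point is interior to $P$. Freund bounded the number of Newton steps needed to solve $G_P$ to accuracy $\epsilon$ by geometric measures taken relative to a reference point $x^r$. We make that bound local. For an inner-product norm, we replace $\vartheta_P$ by a parameter of the barrier on a ball around $x^r$. This costs at most a doubly logarithmic factor, and the result is never worse than the bound with $\vartheta_P$. We also replace two terms, $1/\epsilon$ and the distance to the farthest $\epsilon$-optimal solution, by the single ratio $d/\epsilon$, suitably scaled, where $d$ is the unknown distance to the nearest optimal solution. This bound limits the time until a solution is found. If the $\epsilon$-optimal set is nonempty and bounded, the algorithm also halts with a guarantee, within Freund's bound. We extend the results to arbitrary norms.

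**AMS Subject Classification:** 90C25, 90C51, 90C60

**Keywords:** Convex Optimization, Complexity, Barrier Method, Warm Start

## 1 Introduction, Motivation, and Main Result

This paper is about the convex problem

$$G_P:\qquad z^*:=\inf\{c^Tx\mid Ax=b,\ x\in P\},$$

whose ground-set $P\subset X=\mathbb R^n$ is closed and convex. Unless we say otherwise, we make the following assumption.

**Assumption A:** Some point of $\operatorname{int}P$ satisfies $Ax=b$.

A feasible $x$ is *$\epsilon$-optimal* if $c^Tx\le z^*+\epsilon$. We are given $\epsilon>0$, a $\vartheta_P$-self-concordant barrier $F$ for $P$ with $\vartheta_P\ge1$, a point $x^0\in\operatorname{int}P$, and an arbitrary *reference point* $x^r\in X$. Closed balls in a norm $\|\cdot\|$ are written $B(x,r)$, and $\log$ means $\log_2$.

Building on Renegar's condition-number theory [15], Freund [5] analyzed $G_P$ through the quantities

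$$g:=\min\left\{\frac{\max\{\|x-x^r\|,1\}}{\rho}\ \Big|\ Ax=b,\ B(x,\rho)\subset P,\ 0<\rho\le1\right\},\tag{1}$$

$$D_\epsilon:=\sup\{\|x-x^r\|\mid x\text{ is }\epsilon\text{-optimal}\},\qquad \tilde s:=\max\{c^Tv\mid Av=0,\ \|v\|\le1\}.\tag{2}$$

We put $D_\epsilon=\infty$ if $z^*=-\infty$. Given also a $\vartheta_{\|\,\|}$-self-concordant barrier for the unit ball, his algorithm computes an $\epsilon$-optimal solution in

$$O\left(\sqrt{\vartheta_P+\vartheta_{\|\,\|}}\,\ln\left(\vartheta_P+\vartheta_{\|\,\|}+\frac1{\min\{\operatorname{dist}(x^0,\partial P),1\}}+\|x^0-x^r\|+g+D_\epsilon+\max\Big\{\frac{\tilde s}\epsilon,1\Big\}\right)\right)\tag{3}$$

Newton steps.

Four features keep (3) large even when $x^r$ is an excellent guess. First, the factor $\sqrt{\vartheta_P}$ charges for every constraint defining $P$, however remote from $x^r$. Second, the term $\tilde s/\epsilon$ charges for every digit of accuracy, including the digits that $x^r$ already has. Third, $D_\epsilon$ can be infinite although an optimal solution lies next to $x^r$. Fourth, the barrier for the norm contributes to the leading factor. In Section 1.5.2 of [5], Freund asks for an algorithm whose iteration bound is small when the starting point is close to the $\epsilon$-optimal set.

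We give a bound that addresses all four points. Until Section 6 the norm is an inner-product norm, written $\|v\|=\sqrt{v^Tv}$. Besides $g$, the bound uses the following measures.

### 1.1 The Interior Point and the Resolution

Define

$$g_0:=\frac{\max\{\|x^0-x^r\|,1\}}{\min\{\operatorname{dist}(x^0,\partial P),1\}},\qquad \delta:=\min\{1,\epsilon/\tilde s\},\tag{4}$$

with $\delta=1$ if $\tilde s=0$. The number $g_0$ is the ratio in (1) evaluated at $x^0$. We call $\delta$ the *resolution*: two feasible points within distance $\delta$ differ in objective value by at most $\epsilon$.

### 1.2 The Distance Measure $d$

We compare the output of the algorithm with an arbitrary feasible point $w$, for instance the optimal solution nearest to $x^r$. With $d=\|w-x^r\|$, put

$$L:=\log\left(g_0+g+\frac d\delta\right),\qquad R:=1600\big(d+\delta+g_0\operatorname{dist}(x^r,P)\big).\tag{5}$$

Note that $L\ge1$ and $\operatorname{dist}(x^r,P)\le d$. If $x^r\in P$, then $R=1600(d+\delta)$.

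### 1.3 The Local Complexity Value $\vartheta(R)$

Every $\vartheta_P$-self-concordant barrier satisfies

$$\nabla F(x)^T(x'-x)\le\vartheta_P\qquad(x\in\operatorname{int}P,\ x'\in P),\tag{6}$$

see Theorem 4.2.4 of [8]. For $U\subset X$ define

$$\vartheta(U):=\max\Big\{1,\ \sup\{\nabla F(x)^T(x'-x)\mid x\in U\cap\operatorname{int}P,\ x'\in U\cap P\}\Big\},\tag{7}$$

and write $\vartheta(R):=\vartheta(B(x^r,R))$. This function of $R$ is nondecreasing and lies between $1$ and $\vartheta_P$. For linear and semidefinite constraints it is bounded by a soft count of those that are nearly active at $x^r$. The next proposition is proved in the appendix.

**Proposition 1.1** *Let $S(\cdot)$ be an affine map into the symmetric $N\times N$ matrices that is positive definite at some point and $\beta$-Lipschitz for the spectral norm, with $\beta>0$. Let $P=\{x\mid S(x)\succeq0\}$ and $F=-\ln\det S$. If $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $S(x^r)$, then for all $R>0$,*

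$$\vartheta(R)\le\max\left\{1,\ \sum_{i=1}^N\frac{3\beta R}{\max\{\lambda_i,3\beta R\}}\right\}.$$

### 1.4 Main Result

We count as one Newton step a test of membership in $\operatorname{int}P$, or an evaluation of $\nabla F$ and $\nabla^2F$ together with $O(1)$ Newton-type linear systems. All constants hidden in $O(\cdot)$ are absolute.

Algorithm SOLVE of Section 5 receives $A,b,c,F,\vartheta_P,x^0,x^r$, and $\epsilon$. It is not told $g$, $g_0$, $d$, $D_\epsilon$, or $\vartheta(\cdot)$. It keeps an *incumbent* $\hat x$, the best feasible point it has recorded.

**Theorem 1.1** *Suppose that Assumption A holds and that the norm is an inner-product norm.*

*(i) Let $w$ be any feasible point, define $L$ and $R$ by (5) with $d=\|w-x^r\|$, and let $\vartheta(R)\le\theta\le\vartheta_P$. Then the incumbent satisfies $c^T\hat x\le c^Tw+\epsilon$ after at most*

$$O\left(\sqrt\theta\;L\;\log\Big(2\min\Big\{L,\frac{\vartheta_P}\theta\Big\}\Big)\right)\tag{8}$$

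*Newton steps.*

*(ii) If SOLVE halts, then $\hat x$ is $\epsilon$-optimal. Suppose that $D_\epsilon<\infty$, define $L$ and $R$ by (5) with $d=D_\epsilon$, and let $\vartheta(10\sqrt{\vartheta_P}R)\le\theta\le\vartheta_P$. Then SOLVE halts after at most*

$$O\left(\sqrt\theta\;(L+\log\vartheta_P)\,\log\frac{2\vartheta_P}\theta\right)\tag{9}$$

*Newton steps.*

Taking $\theta=\vartheta(R)$ and $\theta=\vartheta_P$ in (8) gives, for the same algorithm, the two bounds

$$O\Big(\sqrt{\vartheta(R)}\,L\log(2L)\Big)\qquad\text{and}\qquad O\Big(\sqrt{\vartheta_P}\,\ln\big(g_0+g+d/\delta\big)\Big).\tag{10}$$

### 1.5 Comments and Discussion

#### 1.5.1 General Comments

Each of $g_0$ and $D_\epsilon/\delta$ is at most the square of the argument of the logarithm in (3). Hence (9) with $\theta=\vartheta_P$ is at most a constant multiple of (3). Theorem 6.1 extends this comparison to every norm allowed in [5].

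The first bound in (10) does not involve $\vartheta_P$. Neither bound involves $D_\epsilon$, and both apply when the optimal set is unbounded or empty. The factor $\log(2L)$ can be removed by enlarging the ball and adding $\log\vartheta_P$ to $L$, see Remark 5.1.

Part (i) bounds the time at which a good point is found. The algorithm need not recognize that time, and only part (ii) concerns stopping. We do not claim a matching lower bound, and we have not optimized the constants.

#### 1.5.2 On Warm Starts

The accuracy enters $L$ only through $d/\delta$, so the algorithm pays only for the digits that $x^r$ lacks. The radius $R$ also shrinks as $x^r$ approaches a solution.

For example, consider minimizing the largest eigenvalue of an affine, 1-Lipschitz, symmetric $N\times N$ matrix function $M(v)$. Take $x=(\xi,v)$, $S(x)=\xi I-M(v)$, and the objective $\xi$. Given a guess $v^r$, let $x^r=(\lambda_{\max}(M(v^r)),v^r)$ and $x^0=x^r+(2,0)$. Then $g\le g_0=2$, $\tilde s=1$, and we may take $\beta=\sqrt2$.

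Suppose that an optimal solution lies at distance $d$ from $x^r$, where $\epsilon\le d\le1$, and that at this solution at most $k$ eigenvalues of $M$ lie within $10^5Nd$ of the largest. Proposition 1.1 gives $\vartheta(R)\le k+1$. An $\epsilon$-optimal point is therefore found in

$$O\big(\sqrt k\,L\log(2L)\big)\ \text{ steps},\qquad L\le\log(4+d/\epsilon),$$

whereas (3) is of order at least $\sqrt N\ln(N+1/\epsilon)$. If $k$ and $d/\epsilon$ are bounded, then so is the number of Newton steps. No nondegeneracy condition or dual estimate is used.

Proximity has two limits. The value $\vartheta(R)$ can stay large when many constraints are active at the solution. Also, proximity alone does not make exact feasibility easy. If $P$ is a cone, $c=0$, and $x^r=0$, then scaling $b$ towards zero sends $d$ to zero and leaves an equivalent feasibility problem. When a small infeasibility is allowed, Corollary 5.1 removes both $g$ and Assumption A.

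#### 1.5.3 Relation to Other Complexity Bounds

For linear programming, Freund [4] gave a bound that depends on the distance from the starting point to the solution, and Yildirim and Wright [17] analyzed restarts from the iterates of a nearby problem. Build-up methods such as [3] work with a subset of an explicit list of linear constraints.

For general barriers, the infeasible-start methods of Nesterov, Todd, and Ye [13] and of Karimi and Tunçel [7] also avoid $D_\epsilon$. They take $O(\sqrt{\vartheta_P}\ln(\vartheta_PB/\epsilon))$ steps, where $B$ measures a primal-dual optimal pair against the starting point. They use a conjugate barrier and return approximately feasible points. Conic warm starts from a primal-dual guess are studied in [16], [1], and [2]. We know of no earlier bound for general barriers that adapts to both an unknown distance $d$ and an unknown local value $\vartheta(R)$.

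Several of our tools are borrowed. Nesterov [9] observed that an inequality such as (6), holding on a set, can replace the barrier parameter in path-following. In his terminology, (7) says that $F$ is *set-limited* on $U\cap\operatorname{int}P$. Counting Newton steps by the length of a path, and bounding that length by the Cauchy–Schwarz inequality, follow [12] and [10]. Moving a guess towards an interior point is the device of [16]. Proximal terms are common in interior-point methods, see [14], and confining a problem to a ball of guessed radius is folklore.

The main new ingredient is the procedure of Section 3. It keeps the working radius within a constant factor of the unknown one, at a cost governed by the local value.

## 2 Summary of Path-Following Tools

Fix an affine set $\mathcal A$ that meets $\operatorname{int}P$, with direction space $V$. Fix also $a\in V$ and $y\in X$. For $t>0$ and $\omega\ge0$ let

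$$q_\omega(x):=a^Tx+\frac\omega2\|x-y\|^2,\qquad f_{t,\omega}:=F+tq_\omega\quad\text{on }\mathcal A\cap\operatorname{int}P.$$

For $\omega>0$, let $x(t,\omega)$ be the minimizer of $f_{t,\omega}$, and let the *proximal point* $p(\omega)$ be the minimizer of $q_\omega$ on $\mathcal A\cap P$. Both exist by strong convexity, and $x(t,\omega)$ is continuously differentiable by the implicit function theorem.

With $s=t\omega$, the local norm on $V$ is $\|v\|_x=(v^T\nabla^2F(x)v+s\|v\|^2)^{1/2}$. Its dual is $\|h\|_x^*=\max\{h^Tv\mid v\in V,\ \|v\|_x\le1\}$. For $s>0$,

$$\|v\|\le\|v\|_x/\sqrt s,\qquad \|h\|^*_x\le\|h\|/\sqrt s.\tag{11}$$

The *decrement* at $x$ is $\|\nabla f_{t,\omega}(x)\|_x^*$, and $x$ is *centered* for $(t,\omega)$ if its decrement is at most $1/20$. When $\omega=0$ we use these notions only if $\nabla^2F(x)$ is positive definite on $V$.

We use three standard facts, from Chapter 2 of [11] and Section 4.1 of [8].

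- **(F1)** If $v^T\nabla^2F(x)v<1$, then $x+v\in\operatorname{int}P$.
- **(F2)** If $\alpha=\|x'-x\|_x<1$, then $(1-\alpha)\|v\|_x\le\|v\|_{x'}\le\|v\|_x/(1-\alpha)$.
- **(F3)** If the decrement at $x$ is $\lambda<1$, then a minimizer $x^\star$ exists, $\|x-x^\star\|_x\le\lambda/(1-\lambda)$, and the decrement after one Newton step is at most $(\lambda/(1-\lambda))^2$.

We always change one of $t$ and $\omega$ between positive values while the other stays fixed. The function then moves along a segment $f_\sigma=f_0+\sigma\psi$, $0\le\sigma\le1$. Here $\psi$ is quadratic with Hessian $\dot sI$, and the product $t\omega$ equals $s_\sigma=s_0+\sigma\dot s>0$. Let $x_\sigma$ minimize $f_\sigma$, and write $\|\cdot\|_{x,\sigma}$ for the local norm of $f_\sigma$.

**Procedure FOLLOW:** Start with $\sigma=0$ and a point $x$ centered for $f_0$. While $\sigma<1$, compute

$$W:=\|\nabla\psi(x)\|^*_{x,\sigma}+|\dot s|/s_\sigma,$$

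replace $\sigma$ by $\min\{1,\sigma+1/(20W)\}$, and take one Newton step from $x$ for the new $f_\sigma$.

The proofs of the following three lemmas are given at the end of the section.

**Lemma 2.1** *FOLLOW keeps its iterate centered, and it ends after at most $1+40(\Lambda+|\ln(s_1/s_0)|)$ steps, where*

$$\Lambda:=\int_0^1\|\nabla\psi(x_\sigma)\|^*_{x_\sigma,\sigma}\,d\sigma$$

*is the length of the path.*

**Lemma 2.2** *Suppose that $\omega>0$, that $x(t,\omega)\in U$ for all $t\in[t',t'']$, and that $\vartheta(U)\le\theta$. Then FOLLOW moves between $t'$ and $t''$, in either direction, in at most $1+80\sqrt\theta\,\lceil\log(t''/t')\rceil$ steps.*

**Lemma 2.3**

*(i) If $0<\omega'\le\omega$, then $\|p(\omega')-y\|\le(\omega/\omega')\|p(\omega)-y\|$.*

*(ii) If $\omega>0$ and $U$ contains $x(t,\omega)$ and $p(\omega)$, then $t\omega\|x(t,\omega)-p(\omega)\|^2\le\vartheta(U)$.*

*(iii) Let $\omega\ge0$, let $x$ have decrement at most $1/4$, and let $x^\star$ minimize $f_{t,\omega}$. If $U$ contains $x^\star$ and $3x^\star-2x$, then $q_\omega(x)\le q_\omega(w)+2\vartheta(U)/t$ for all $w\in U\cap\mathcal A\cap P$.*

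**Proof of Lemma 2.1:** Consider a step from $\sigma$ to $\sigma^+$ that starts at a centered point $x$, and let $\sigma'\in[\sigma,\sigma^+]$. Then $0.95\le s_{\sigma'}/s_\sigma\le1.05$. So the decrement of $f_{\sigma'}$ at $x$ is at most $(\frac1{20}+\frac1{20})/\sqrt{0.95}\le\frac19$. By (F3), the next iterate is centered and $\|x-x_{\sigma'}\|_{x,\sigma'}\le\frac18$.

We have $\nabla\psi(x)=\nabla\psi(x_{\sigma'})+\dot s(x-x_{\sigma'})$. Hence (F2) and (11) give

$$W\le\sqrt{1.05}\left(\frac87\|\nabla\psi(x_{\sigma'})\|^*_{x_{\sigma'},\sigma'}+\frac{|\dot s|}{8s_{\sigma'}}\right)+1.05\frac{|\dot s|}{s_{\sigma'}}\le2\left(\|\nabla\psi(x_{\sigma'})\|^*_{x_{\sigma'},\sigma'}+\frac{|\dot s|}{s_{\sigma'}}\right).$$

Every step except the last has $\sigma^+-\sigma=1/(20W)$. The integral of the last bracket over such a step is therefore at least $1/40$. Its integral over $[0,1]$ is $\Lambda+|\ln(s_1/s_0)|$. ∎

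**Proof of Lemma 2.2:** Write $x(t)=x(t,\omega)$, $q=q_\omega$, and $\nu(t)=\|\nabla q(x(t))\|^*_{x(t)}$, so that $\Lambda=\int_{t'}^{t''}\nu(t)\,dt$. Differentiating the optimality condition gives $\frac d{dt}q(x(t))=-\nu(t)^2$. For $t_1\le t_2\le2t_1$ in $[t',t'']$, Cauchy–Schwarz and convexity give

$$\begin{aligned}\Big(\int_{t_1}^{t_2}\nu\Big)^2&\le t_1\big(q(x(t_1))-q(x(t_2))\big)\le t_1\nabla q(x(t_1))^T(x(t_1)-x(t_2))\\&=\nabla F(x(t_1))^T(x(t_2)-x(t_1))\le\theta.\end{aligned}$$

Thus $\Lambda\le\sqrt\theta\lceil\log(t''/t')\rceil$, and Lemma 2.1 applies. ∎

**Proof of Lemma 2.3:** For (i), let $v=p(\omega)-y$ and $v'=p(\omega')-y$. Adding the two optimality conditions gives $(\omega v-\omega'v')^T(v'-v)\ge0$. By Cauchy–Schwarz,

$$(\omega\|v\|-\omega'\|v'\|)(\|v'\|-\|v\|)\ge0.$$

So $\|v'\|\le\|v\|$ or $\omega'\|v'\|\le\omega\|v\|$, and either implies the claim.

For (ii), put $x=x(t,\omega)$ and $p=p(\omega)$. Since $\nabla q_\omega(p)^T(x-p)\ge0$,

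$$t\omega\|x-p\|^2\le t\nabla q_\omega(x)^T(x-p)=\nabla F(x)^T(p-x)\le\vartheta(U).$$

For (iii), (F3) and (F2) give $\|x-x^\star\|_{x^\star}\le\frac12$. Then $3x^\star-2x\in P$ by (F1) and the closedness of $P$. Therefore

$$tq_\omega(x)-tq_\omega(x^\star)=\nabla F(x^\star)^T(x^\star-x)+\frac{t\omega}2\|x-x^\star\|^2\le\frac{\vartheta(U)}2+\frac18\le\vartheta(U).$$

Also $tq_\omega(x^\star)-tq_\omega(w)\le\nabla F(x^\star)^T(w-x^\star)\le\vartheta(U)$. Adding the two inequalities proves (iii). ∎

## 3 Complexity of Tracking the Proximal Points

Both phases of our algorithm use one procedure, which approximates $p(\omega)$ for geometrically decreasing $\omega$. A large value of $t$ locates $p(\omega)$ well, and so reveals whether the working radius must grow. But changing $\omega$ can be expensive when $t$ is large. Each round therefore lowers $t$, changes $\omega$, and raises $t$ again.

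The procedure has three parameters: the resolution $\delta$, a ratio $\Gamma\ge2$, and a ceiling $\Theta\ge1$ for the local complexity value.

**Procedure TRACK$(\mathcal A,a,z,\eta)$:** The input satisfies $0\ne a\in V$, $z\in\mathcal A\cap\operatorname{int}P$, and $\eta\ge0$.

*Initialization.* Set

$$r_0:=\min\Big\{\delta,\frac\Theta{\|\nabla F(z)\|}\Big\},\quad\omega_0:=\max\Big\{\frac{\|a\|}{r_0},\frac\eta{r_0^2}\Big\},\quad y:=z+\frac a{\omega_0},\quad t_0:=\frac{64\Theta}{\omega_0r_0^2}.$$

Up to a constant, $q_{\omega_0}(x)=\frac{\omega_0}2\|x-z\|^2$. By (11), $z$ is centered for $t=400\Theta^2/(\omega_0r_0^2)$. Use FOLLOW to lower $t$ from this value to $t_0$, and call the result $u_0$.

*Round $j=1,2,\dots$* Set $\omega_j:=\omega_{j-1}/\Gamma$ and $t_j:=64\Theta/(\omega_jr_{j-1}^2)$. Try the guesses $\hat\theta=\Theta/4^i$ for $i=\lfloor\log_4\Theta\rfloor,\dots,1,0$, in this order. For each guess put $\underline t:=\hat\theta/(\Gamma\omega_{j-1}r_{j-1}^2)$, start from $u_{j-1}$, and use FOLLOW along the route

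$$(t_{j-1},\omega_{j-1})\to(\underline t,\omega_{j-1})\to(\underline t,\omega_j)\to(t_j,\omega_j).$$

Discard the attempt if it has not finished within $2000\sqrt{\hat\theta}\log(\Gamma\Theta/\hat\theta)$ steps. Let $u_j$ be the result of the first attempt that finishes, and set

$$r_j:=\max\Big\{r_{j-1},\ 2\|u_j-y\|,\ \sqrt{\eta/\omega_j}\Big\}.$$

If no attempt finishes, abandon the run.

For $1\le\theta\le\Theta$ write

$$K:=\sqrt\theta\,\log(\Gamma\Theta/\theta).$$

**Lemma 3.1** *Let $j\ge1$ and suppose that rounds $1,\dots,j-1$ have finished. Suppose that $U\supset B(y,3\Gamma r_{j-1})$ and $\vartheta(U)\le\theta\le\Theta$. Then round $j$ finishes, and the initialization and each of rounds $1,\dots,j$ take $O(K)$ steps. Moreover $\|u_j-y\|\le\frac98\Gamma r_{j-1}$, and every $w\in\mathcal A\cap P$ satisfies*

$$a^T(u_j-w)\le\frac{\omega_j}2\left(\|w-y\|^2-\|u_j-y\|^2+\frac{r_{j-1}^2}{16}\right).\tag{12}$$

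Before proving the lemma we record how it will be used. Apart from the prescribed term $\sqrt{\eta/\omega_j}$, the radius can outgrow the distance to $w$ only after $w$ has been beaten.

**Corollary 3.1** *Under the hypotheses of Lemma 3.1, let $w\in\mathcal A\cap P$, $\|w-y\|\le\Delta$, and $r_{j-1}\le4\Delta$. Then*

*(i) $a^T(u_j-w)\le\omega_j\Delta^2$, and*

*(ii) either $a^T(u_j-w)<-\omega_j\Delta^2$, or $r_j\le\max\{4\Delta,\sqrt{\eta/\omega_j}\}$.*

**Proof:** The bracket in (12) is at most $2\Delta^2-\|u_j-y\|^2$. This gives (i), and it gives the first alternative of (ii) if $\|u_j-y\|>2\Delta$. Otherwise the second alternative holds by the definition of $r_j$. ∎

We also need a lower bound on $r_0$. If $B(z,\rho)\subset U\cap P$, then (7) gives $\rho\|\nabla F(z)\|\le\vartheta(U)$. Hence

$$B(z,\rho)\subset U\cap P,\quad\rho\le\delta,\quad\vartheta(U)\le\Theta\qquad\Longrightarrow\qquad r_0\ge\rho.\tag{13}$$

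**Proof of Lemma 3.1:** The radii are nondecreasing, so the hypothesis on $U$ also covers all earlier rounds. We prove the lemma by induction on $j$, together with the invariants

$$\|p(\omega_j)-y\|\le r_j,\quad\|x(t_j,\omega_j)-y\|\le2r_j,\quad64\Theta\le t_j\omega_jr_j^2\le576\Gamma^2\Theta,\quad\eta\le\omega_jr_j^2.\tag{14}$$

*The initialization.* Here $p(\omega_0)=z$ and $\|z-y\|\le r_0$. Let $t=t_0e^\zeta$ with $\zeta\ge0$, and put $s=t\omega_0$ and $x=x(t,\omega_0)$. By optimality and the monotonicity of $\nabla F$,

$$s\|x-z\|^2=\nabla F(x)^T(z-x)\le\nabla F(z)^T(z-x)\le(\Theta/r_0)\|x-z\|.$$

So $\|x-z\|\le\Theta/(r_0s)\le r_0/64$. This proves (14) for $j=0$ and shows that $x\in U$. Together with Lemma 2.3(ii), it also gives

$$\sqrt s\,\|x-z\|\le\min\{\sqrt\theta,\sqrt\Theta e^{-\zeta/2}\}.$$

By (11), the length of the path is at most

$$\int_0^\infty\min\{\sqrt\theta,\sqrt\Theta e^{-\zeta/2}\}\,d\zeta=\sqrt\theta\,(2+\ln(\Theta/\theta)).$$

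The logarithmic term in Lemma 2.1 is $\ln(400\Theta/64)\le2+\ln(\Theta/\theta)+2\sqrt\theta$. The initialization therefore takes $O(K)$ steps.

*The route stays in $U$.* Assume (14) for $j-1$, and write $r=r_{j-1}$ and $\omega=\omega_{j-1}$. Let $\hat\theta$ be the smallest guess with $\hat\theta\ge\theta$. It exists and is less than $4\theta$. Every pair $(t,\omega')$ on its route has $t\ge\underline t$ and $\omega/\Gamma\le\omega'\le\omega$. Thus

$$t\omega'\ge\frac{\hat\theta}{(\Gamma r)^2},\qquad\|p(\omega')-y\|\le\frac\omega{\omega'}\,r\le\Gamma r,$$

where the second estimate uses Lemma 2.3(i). If $\|x(t,\omega')-y\|\le3\Gamma r$, then Lemma 2.3(ii) improves this to $\|x(t,\omega')-y\|\le2\Gamma r$. The path of minimizers is continuous and starts in $B(y,2r)$. So it stays in $B(y,2\Gamma r)$.

*The round finishes.* Put $h=\log(\Gamma\Theta/\hat\theta)\ge1$. We have $t_{j-1}/\underline t\le576\Gamma^3\Theta/\hat\theta$ and $t_j/\underline t=64\Gamma^2\Theta/\hat\theta$. The ceilings of the logarithms of these ratios are at most $14h$ and $9h$. By Lemma 2.2, the first and third legs together take at most $2+1840\sqrt{\hat\theta}\,h$ steps.

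On the middle leg, Lemma 2.3 gives

$$\sqrt{\underline t\omega'}\,\|x(\underline t,\omega')-y\|\le\sqrt\theta+\sqrt{\underline t\omega'}\,\frac\omega{\omega'}\,r\le2\sqrt{\hat\theta}.$$

By (11), the length of this leg is at most $\int_{\omega/\Gamma}^\omega2\sqrt{\hat\theta}\,d\omega'/\omega'=2\sqrt{\hat\theta}\ln\Gamma$. It takes at most $1+120\sqrt{\hat\theta}\,h$ steps.

The total is less than $2000\sqrt{\hat\theta}\,h$, so this attempt finishes if no earlier one did. The cost of all attempts is at most

$$2000\sum_{i\ge0}2^{1-i}\sqrt\theta\,\big(\log(\Gamma\Theta/\theta)+2i\big)=O(K).$$

*The output.* Whichever attempt finishes, $u_j$ is centered for $(t_j,\omega_j)$. We have shown that $x^\star:=x(t_j,\omega_j)$ lies in $B(y,2\Gamma r)$. By (F3) and (11), $\|u_j-x^\star\|\le r/152$. Hence Lemma 2.3(iii) applies with $w=p(\omega_j)$, and

$$q_{\omega_j}(u_j)\le q_{\omega_j}(p(\omega_j))+\frac{2\Theta}{t_j}=q_{\omega_j}(p(\omega_j))+\frac{\omega_jr^2}{32}.$$

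Since $p(\omega_j)$ minimizes $q_{\omega_j}$ over all of $\mathcal A\cap P$, this proves (12). By strong convexity it also gives $\|u_j-p(\omega_j)\|\le r/4$. So $\|u_j-y\|\le(\Gamma+\frac14)r\le\frac98\Gamma r$.

Finally, both $p(\omega_j)$ and $x^\star$ lie within $\|u_j-y\|+r/4\le r_j$ of $y$. Since $\sqrt{\eta/\omega_j}\le\sqrt\Gamma\,r$, we have $r\le r_j\le3\Gamma r$. These facts and the definitions of $t_j$ and $r_j$ give (14) for $j$. ∎

## 4 Complexity of Computing a Nearby Feasible Solution

In Sections 4 and 5, $\delta$ may be any number in $(0,\min\{1,\epsilon/\tilde s\}]$. The analysis uses Assumption A only through the following condition on two numbers $d$ and $G$.

**Condition H$(d,G)$:** We have $d\ge\operatorname{dist}(x^r,P)$ and $G\ge\max\{g_0,2\}$, and there is a feasible point $w^\circ$ with $\|w^\circ-x^r\|\le d+\delta$ and $B(w^\circ,\delta/G)\subset P$.

**Proposition 4.1** *Under Assumption A, if a feasible point lies within distance $d$ of $x^r$, then H$(d,g_0+g)$ holds.*

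Given $d$ and $G$, we use the notation

$$\rho:=\frac\delta G,\qquad\ell:=d+\delta+g_0\operatorname{dist}(x^r,P),\qquad\Xi:=\frac{5\ell}\rho,\qquad L:=\log\Big(G+\frac d\delta\Big).$$

For $G=g_0+g$ this $L$ agrees with (5). Since $\Xi\le5(G+d/\delta)^3$, we have $\log\Xi=O(L)$.

**Algorithm FEAS:**

1. Let $E:=\max\{\|x^0-x^r\|,1\}$ and $\alpha_i:=\min\{1,2^i\delta/E\}$. Let $z'$ be the first of the points $x^r+\alpha_i(x^0-x^r)$, $i=0,1,\dots$, that lies in $\operatorname{int}P$. Put $z:=z'+(\delta/E)(x^0-z')$.
2. Let $z^\perp$ be the projection of $z$ onto $\{x\mid Ax=b\}$, and let $m:=\|z-z^\perp\|$. If $m=0$, return $\bar x:=z$. Otherwise put
$$a:=(z-z^\perp)/m,\qquad\mathcal A:=\{x\mid Ax=b\}+\mathbb Ra,\qquad\mu(x):=a^T(x-z^\perp).$$
3. Run TRACK$(\mathcal A,a,z,0)$ until the first round $j\ge1$ with $\mu(u_j)\le-\omega_jr_{j-1}^2/16$. Return the point $\bar x$ of the segment $[z,u_j]$ at which $\mu=0$.

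We have $\mu(z)=m$, and a point of $\mathcal A$ satisfies $Ax=b$ exactly when $\mu(x)=0$. So any returned point is feasible and interior to $P$, whatever the value of $\Theta$.

**Proposition 4.2** *Under H$(d,G)$, Step 1 makes $O(L)$ membership tests, $B(z,\rho)\subset P$, and $\|z-x^r\|\le2\ell$.*

Both propositions are proved at the end of the section.

**Theorem 4.1** *Suppose that H$(d,G)$ holds and that $\vartheta(400\Gamma^2\ell)\le\theta\le\Theta$. Then within $O(K(1+L/\log\Gamma))$ Newton steps, FEAS returns a feasible point $\bar x$ with*

$$\|\bar x-x^r\|\le24\Gamma\ell\qquad\text{and}\qquad B(\bar x,\bar\rho)\subset P,\quad\text{where }\ \bar\rho:=\frac\rho{33\Gamma\Xi^3}.$$

**Proof:** Since $K\ge\log\Gamma$, the tests in Step 1 fit within the bound. The case $m=0$ follows from Proposition 4.2, so suppose that $m>0$.

Let $U=B(x^r,400\Gamma^2\ell)$. By (13), $\rho\le r_0\le\delta$. Also $\omega_0=1/r_0$ and $\|y-x^r\|\le3\ell$. The point $w:=w^\circ-\rho a$ lies in $\mathcal A\cap P$, has $\mu(w)=-\rho$, and satisfies $\|w-y\|\le\Delta:=5\ell$. Whenever $r_{j-1}\le4\Delta$, we have $B(y,3\Gamma r_{j-1})\subset U$, so Lemma 3.1 and Corollary 3.1 apply to round $j$.

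The first alternative of Corollary 3.1(ii) implies

$$\mu(u_j)<-\omega_j\Delta^2\le-\omega_jr_{j-1}^2/16,$$

which stops the algorithm. By induction, $r_{j-1}\le4\Delta$ in every round that is executed.

Let $J$ be the least index with $\omega_J\Delta^2\le\rho/2$. Then $1\le J\le1+\log_\Gamma(2\Xi^2)$ and $\omega_J>\rho/(2\Gamma\Delta^2)$. If round $J$ is reached, Corollary 3.1(i) gives

$$\mu(u_J)\le-\rho+\omega_J\Delta^2\le-\omega_J\Delta^2,$$

and the algorithm stops. This proves the bound on the number of steps.

In the last round $j$, we have $|\mu(u_j)|\ge\omega_J\rho^2/16\ge\Delta/(32\Gamma\Xi^3)$. Also $m\le\|z-w^\circ\|\le\Delta$. The weight of $z$ in $\bar x$ is therefore

$$\frac{|\mu(u_j)|}{m+|\mu(u_j)|}\ge\frac1{33\Gamma\Xi^3},$$

and $B(\bar x,\bar\rho)\subset P$ follows by convexity. Lemma 3.1 gives $\|u_j-x^r\|\le\frac98\Gamma\cdot20\ell+3\ell\le24\Gamma\ell$. The same bound holds for $z$, and hence for $\bar x$. ∎

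**Proof of Proposition 4.1:** Let $w$ be feasible with $\|w-x^r\|\le d$, and let $(\breve x,\breve\rho)$ attain the minimum in (1). Put $\alpha=\delta/\max\{\|\breve x-x^r\|,1\}\le1$ and $w^\circ=(1-\alpha)w+\alpha\breve x$. Then $w^\circ$ is feasible and $\|w^\circ-x^r\|\le d+\delta$. The ball about $w^\circ$ of radius $\alpha\breve\rho=\delta/g$ lies in $P$. ∎

**Proof of Proposition 4.2:** Let $\tau=\min\{\operatorname{dist}(x^0,\partial P),1\}=E/g_0$. Let $x'$ be the point of $P$ nearest to $x^r$, and put $\pi=\|x'-x^r\|$. If $\pi/\tau<\alpha\le1$, then

$$x^r+\alpha(x^0-x^r)=(1-\alpha)x'+\alpha\Big(x^0+\frac{1-\alpha}\alpha(x^r-x')\Big)\in\operatorname{int}P.$$

So a test can fail only if $2^i\le g_0\pi/\delta\le\Xi$, and the accepted value satisfies $\alpha_i\le\max\{\delta/E,2\pi/\tau\}$. Thus $\|z'-x^r\|\le\delta+2g_0\pi$. Since $\|z-z'\|\le\delta$, we get $\|z-x^r\|\le2\ell$. By convexity, $P$ contains the ball about $z$ of radius $\delta\tau/E=\delta/g_0\ge\rho$. ∎

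## 5 Complexity of Computing an $\epsilon$-optimal Solution

**Algorithm OPT:** Let $\bar x$ be the output of FEAS. Let $\mathcal A=\{x\mid Ax=b\}$, and let $a$ be the projection of $c$ onto $\ker A$, so that $\|a\|=\tilde s$. If $a=0$, halt with $\bar x$. Otherwise run TRACK$(\mathcal A,a,\bar x,\epsilon)$. After round $j$, halt with $u_j$ if all of the following hold:

- $t_j\ge2\vartheta_P/\epsilon$;
- $\nabla^2F(u_j)$ is positive definite on $\ker A$;
- the decrement of $f_{t_j,0}$ at $u_j$ is at most $1/4$.

If $a=0$, every feasible point is optimal. Otherwise, Lemma 2.3(iii) with $\omega=0$ and $U=X$ shows that OPT can halt only at an $\epsilon$-optimal solution. We write RUN$(\Theta,\Gamma)$ for FEAS followed by OPT.

**Theorem 5.1** *Suppose that H$(d,G)$ holds and that $\vartheta(400\Gamma^2\ell)\le\theta\le\Theta$.*

*(i) Let $w$ be feasible with $\|w-x^r\|\le d+\delta$. Within $O(K(1+L/\log\Gamma))$ Newton steps, RUN$(\Theta,\Gamma)$ produces a feasible point whose objective value is at most $c^Tw+\epsilon$.*

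*(ii) Suppose in addition that $D_\epsilon\le d$, $\Theta=\vartheta_P$, and $\theta\ge\vartheta(2800\Gamma^2\sqrt{\Gamma\vartheta_P}\,\ell)$. Then the run halts within $O(K(1+(L+\log\vartheta_P)/\log\Gamma))$ Newton steps.*

**Proof:** Theorem 4.1 accounts for FEAS. We may assume that $a\ne0$ and that OPT does not halt before the rounds considered below.

By (13), $\bar\rho\le r_0\le\delta\le\epsilon/\tilde s$. Hence $\omega_0=\epsilon/r_0^2$, and

$$e_j:=\sqrt{\epsilon/\omega_j}=\Gamma^{j/2}r_0.$$

Also $\|y-x^r\|\le25\Gamma\ell$. Put $\Delta:=26\Gamma\ell$. Then $B(x^r,d+\delta)\subset B(y,\Delta)$ and $1<\Delta/r_0\le172\Gamma^2\Xi^4$.

*Part (i).* If $r_{j-1}\le4\Delta$, then $B(y,3\Gamma r_{j-1})\subset B(x^r,400\Gamma^2\ell)$, so Lemma 3.1 and Corollary 3.1 apply to round $j$. Let $J$ be the least index with $e_J\ge\Delta$. Then $1\le J=O(1+L/\log\Gamma)$.

By Corollary 3.1(ii) and induction, one of two things happens. Either some round $j<J$ with $r_{j-1}\le4\Delta$ produces $c^Tu_j<c^Tw$, or $r_{J-1}\le4\Delta$. In the second case Corollary 3.1(i) gives $c^T(u_J-w)\le\omega_J\Delta^2\le\epsilon$. Each round up to that point costs $O(K)$ steps.

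*Part (ii).* The $\epsilon$-optimal set is compact and lies in $B(y,\Delta)$. Let $w$ be an optimal solution. Because $\Theta=\vartheta_P$, Lemma 3.1 applies to every round with $U=X$ and with $\vartheta_P$ in place of $\theta$.

Apply Corollary 3.1(ii) with $\max\{\Delta,e_{j-1}/4\}$ in place of $\Delta$. Its first alternative is impossible since $w$ is optimal. By induction,

$$e_j\le r_j\le\max\{4\Delta,e_j\}\qquad\text{for all }j.$$

Let $j$ be the least index with $e_{j-1}\ge32\sqrt{\vartheta_P}\,\Delta$. Then $j=O(1+(L+\log\vartheta_P)/\log\Gamma)$ and

$$r_{j-1}=e_{j-1}\le32\sqrt{\Gamma\vartheta_P}\,\Delta,\qquad t_j=\frac{64\Gamma\vartheta_P}\epsilon,\qquad s:=t_j\omega_j\le\frac1{16\Delta^2}.$$

The ball $B(y,3\Gamma r_{j-1})$ lies in $B(x^r,2800\Gamma^2\sqrt{\Gamma\vartheta_P}\,\ell)$. By Lemma 3.1, each of rounds $1,\dots,j$ costs $O(K)$ steps.

It remains to show that $u_j$ passes the halting test. Corollary 3.1(i) gives $c^T(u_j-w)\le\omega_je_{j-1}^2/16\le\epsilon$. So $u_j$ is $\epsilon$-optimal and $\|u_j-y\|\le\Delta$.

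Let $v\in\ker A$ satisfy $v^T\nabla^2F(u_j)v<1$. By (F1), both points $u_j\pm v$ are feasible. At least one of them is $\epsilon$-optimal, so $\|v\|\le2\Delta$. By scaling,

$$\|v\|^2\le4\Delta^2\,v^T\nabla^2F(u_j)v\qquad(v\in\ker A).$$

Thus the Hessian is positive definite on $\ker A$. Since $\nabla f_{t_j,0}(u_j)=\nabla f_{t_j,\omega_j}(u_j)-s(u_j-y)$, the decrement of $f_{t_j,0}$ at $u_j$ is at most

$$\frac{\sqrt{1+4s\Delta^2}}{20}+2\Delta s\|u_j-y\|\le\frac{\sqrt{5/4}}{20}+\frac18<\frac14.\qquad∎$$

The ceiling $\Theta$ enters $K$ only through a logarithm. We can therefore tie it to the number of steps allowed.

**Algorithm SOLVE:** Alternate Newton steps between two processes. The first is RUN$(\vartheta_P,2)$. The second executes RUN$(T^2,2)$ for $T=2,4,8,\dots$, ending each run after $T$ steps or when it is abandoned. Keep as the incumbent the best of the points returned by FEAS or produced by a round of OPT. Halt when OPT halts in either process.

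**Proof of Theorem 1.1:** By Proposition 4.1, H$(d,g_0+g)$ holds. For $\Gamma=2$ we have $400\Gamma^2\ell=R$ and $2800\Gamma^2\sqrt{\Gamma\vartheta_P}\,\ell\le10\sqrt{\vartheta_P}R$. Theorem 5.1, applied to the first process, proves part (ii). It also gives the bound $O(\sqrt\theta L\log(2\vartheta_P/\theta))$ for part (i).

For the second process, write $T=k\sqrt\theta L\log(2L)$ and suppose that $k\ge1$. Then $T^2\ge\theta$ and

$$\log(2T^2/\theta)\le(4+2\log k)\log(2L).$$

By Theorem 5.1(i), RUN$(T^2,2)$ produces the required point within $C(4+2\log k)\sqrt\theta L\log(2L)$ steps, where $C$ is an absolute constant. This is at most $T$ once $k$ exceeds an absolute constant. The earlier runs use fewer than $T$ steps in total. So the second process succeeds within $O(\sqrt\theta L\log(2L))$ steps. The smaller of the two bounds is (8). ∎

**Remark 5.1** *Under the hypotheses of Theorem 1.1(i), the single run RUN$(\vartheta_P,2\sqrt{\vartheta_P})$ reaches the same conclusion in*

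$$O\Big(\sqrt{\vartheta(\vartheta_PR)}\,\ln\big(\vartheta_P+g_0+g+d/\delta\big)\Big)$$

*Newton steps. This follows from Theorem 5.1(i), because here $400\Gamma^2\ell=\vartheta_PR$ and $K\le3\sqrt\theta\log\Gamma$.*

We can also trade exact feasibility for independence from $g$.

**Corollary 5.1** *Let the norm be an inner-product norm, and do not require Assumption A. Given $\gamma\in(0,1]$, put $\delta=\min\{\gamma,\epsilon/\tilde s\}$. There is an algorithm that, for every feasible $w$, produces a point $x$ with*

$$Ax=b,\qquad x\in x^0+(1+\gamma)(P-x^0),\qquad c^Tx\le c^Tw+2\epsilon$$

*within the bound (8). Here $d=\|w-x^r\|$, $L=\log(2g_0+d/\delta)$, $R$ is as in (5), and $\vartheta(R)\le\theta\le\vartheta_P$.*

**Proof:** Let $\alpha=\delta/(2E)$, and run SOLVE with the right-hand side $(1-\alpha)b+\alpha Ax^0$. The point $w^\circ=(1-\alpha)w+\alpha x^0$ shows that H$(d,2g_0)$ holds for this problem. The proof of Theorem 1.1(i), with $w^\circ$ as the comparison point, yields an incumbent with $c^T\hat x\le c^Tw^\circ+\epsilon$ within the stated bound. The point $x=x^0+(\hat x-x^0)/(1-\alpha)$ has the three properties, because $1/(1-\alpha)\le1+\gamma\le2$. ∎

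## 6 On Arbitrary Norms

Now let $\|\cdot\|$ be any norm, and let all measures of Section 1 refer to it. We run SOLVE with an auxiliary inner-product norm $|\cdot|$. Primes mark the measures computed in that norm.

### 6.1 A Norm with a Barrier

Suppose, as in [5], that $F_{\|\,\|}$ is a $\vartheta_{\|\,\|}$-self-concordant barrier for the unit ball. Put $|v|:=(2v^T\nabla^2F_{\|\,\|}(0)v)^{1/2}$ and $\chi:=6\vartheta_{\|\,\|}+1$. The proof of Proposition 4.1 of [5] shows that $\|v\|\le|v|\le\chi\|v\|$.

**Theorem 6.1** *Under Assumption A, SOLVE run with this norm $|\cdot|$ satisfies both parts of Theorem 1.1, with $L$ replaced by $L+\log\chi$ and $R$ replaced by $\chi^2R$.*

**Proof:** Distances grow by a factor between $1$ and $\chi$. Hence $g'\le\chi g$, $g_0'\le\chi g_0$, $d'\le\chi d$, and $\delta\le\delta'\le\chi\delta$. It follows that $L'\le L+\log\chi$ and $R'\le\chi^2R$. Finally, each $|\cdot|$-ball lies in the $\|\cdot\|$-ball with the same center and radius. ∎

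So $\vartheta_{\|\,\|}$ no longer adds to the parameter under the square root. Part (ii) with $\theta=\vartheta_P$ implies (3).

### 6.2 All Norms at Once

If $P$ contains no line, then $|v|:=(v^T\nabla^2F(x^0)v)^{1/2}$ is a norm, by Theorem 4.1.3 of [8]. Section 5.1 of [5] uses this norm and obtains a bound in the measures that it induces. We show that one run with this norm obeys a bound in the measures of every norm.

**Theorem 6.2** *Suppose that Assumption A holds and that $P$ contains no line. Run SOLVE with this norm $|\cdot|$. For every norm $\|\cdot\|$ and every $\epsilon$-optimal $w$, with $d=\|w-x^r\|$, the incumbent satisfies $c^T\hat x\le c^Tw+\epsilon$ after*

$$O\Big(\sqrt{\vartheta_P}\,\ln\big(\vartheta_P+g_0+g+d/\delta\big)\Big)$$

*Newton steps. If $D_\epsilon<\infty$, the algorithm halts within the same bound with $d=D_\epsilon$.*

**Proof:** By Theorem 1.1 with $\theta=\vartheta_P$, it suffices to bound $g_0'$, $g'$, and $d'/\delta'$ by fixed polynomials in $\vartheta_P$, $g_0$, $g$, and $d/\delta$.

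Theorem 4.2.5 of [8] states that $|x-x^0|\le\vartheta_P+2\sqrt{\vartheta_P}$ whenever $x\in P$ and $\nabla F(x^0)^T(x-x^0)\ge0$. If $\|v\|\le1/g_0$, this applies to one of the points $x^0\pm v$. Therefore $|v|\le3\vartheta_Pg_0\|v\|$ for all $v$. By (F1), the unit $|\cdot|$-ball about $x^0$ lies in $P$. So $g_0'\le3\vartheta_Pg_0^2$.

Let $(\breve x,\breve\rho)$ attain the minimum in (1). Since $g\breve\rho\ge1$, we have $\|\breve x-x^0\|\le g\breve\rho+g_0\le2gg_0\breve\rho$. Thus $\breve x+(\breve x-x^0)/(2gg_0)\in P$. Now $\breve x$ is a convex combination of this point and $x^0$, in which $x^0$ has weight $\alpha=1/(1+2gg_0)\ge1/(3gg_0)$. So the $|\cdot|$-ball of radius $\alpha$ about $\breve x$ lies in $P$. This gives $g'\le9\vartheta_Pg^2g_0^2$, and also

$$\alpha\tilde s'\le c^T\breve x-z^*\le\tilde s(g+d)+\epsilon.$$

Consequently $1/\delta'\le3gg_0(1+g+d)/\delta$, and

$$\frac{d'}{\delta'}\le9\vartheta_Pgg_0^2(1+g+d)\,\frac d\delta.$$

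Since $d\le d/\delta$, the proof is complete. ∎

## APPENDIX

**Proof of Proposition 1.1:** Let $x\in\operatorname{int}P$ and $x'\in P$ both lie in $B(x^r,R)$. Then $\nabla F(x)^T(x'-x)$ is the trace of

$$Z:=S(x)^{-1/2}\big(S(x)-S(x')\big)S(x)^{-1/2}.$$

We have $Z\preceq I$ because $S(x')\succeq0$, and $Z\preceq2\beta R\,S(x)^{-1}$ by the Lipschitz condition. Let $\lambda_i(x)$ be the $i$th smallest eigenvalue of $S(x)$. By the monotonicity of eigenvalues, the $i$th largest eigenvalue of $Z$ is at most $\min\{1,2\beta R/\lambda_i(x)\}$. If $\lambda_i\ge3\beta R$, then $\lambda_i(x)\ge\lambda_i-\beta R\ge2\lambda_i/3$, so this minimum is at most $3\beta R/\lambda_i$. Summing over $i$ proves the claim. ∎
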